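# A Short Proof of the Performance Bounds for Softmax and Gap-Increasing Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main performance bound of Kozuno, Uchibe and Doya (2019) for conservative value iteration. A telescoping sum shows that the algorithm's policies, played in reverse order, nearly maximize the return up to a random horizon. Comparing this sequence with an optimal policy and with its own shift gives the bound. The proof covers all hyper-parameters and all $l_p$-norms with the original constants, once a misprinted index is corrected. It never estimates the distance between an iterate and a value function. The same argument also yields their second bound, which involves the KL divergence.

## 1 INTRODUCTION

Many reinforcement learning (RL) algorithms are inexact versions of value iteration (VI). Softmax and gap-increasing operators are two ways to make them less sensitive to errors. Kozuno et al. (2019) combined the two in conservative value iteration (CVI). Their main result, Theorem 1, bounds the loss of the final policy, and so covers VI, soft VI, advantage learning and dynamic policy programming at once.

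The usual way to prove such a bound is error propagation (Munos (2007); Azar et al. (2012); Scherrer et al. (2012)). One finds a sequence of value estimates, derives recursive inequalities for their errors or Bellman residuals, solves them, and converts the result into a loss. With a gap-increasing operator, *(i) the iterates do not estimate the optimal Q-value function*, so an auxiliary sequence must be analyzed. Moreover, *(ii) the usual conversion multiplies the convergence term by $1/(1-\gamma)$*, a factor that Theorem 1 does not have.

We avoid both issues by comparing the returns of policies directly. We show the following:

1. (Lemma 2) The reversed sequence of policies is nearly optimal for a random horizon. This is the only property of the algorithm that the main bound needs.
2. (Theorem 1) The main bound follows from two applications of the lemma.
3. (Proposition 3 and Theorem 4) The bound with KL divergence follows from one application and an estimate of how fast the policies change.

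Theorem 1, Proposition 3 and Theorem 4 are due to Kozuno et al. (2019) and keep their original numbers. Our contribution is the proof. Appendix A contains the whole proof of Theorem 1.

## 2 REINFORCEMENT LEARNING

Fix a Markov decision process with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $P$, reward $|r|\le r_{max}$ and discount factor $\gamma\in[0,1)$. Put $\omega:=1/(1-\gamma)$ and $V_{max}:=\omega r_{max}$. Inequalities between functions are point-wise. A function on $\mathcal S$ is also regarded as a function on $\mathcal S\times\mathcal A$.

### 2.1 Operators

For a policy $\pi$, let
$$(Pv)(s,a):=\sum_{s'}P(s'|s,a)v(s'),\qquad (\pi f)(s):=\sum_a\pi(a|s)f(s,a).$$
Then $P^\pi:=P\pi$ is a stochastic matrix on $\mathcal S\times\mathcal A$, and $Q^\pi:=\sum_{t\ge0}(\gamma P^\pi)^tr$ is the Q-value function. We fix an optimal policy $\pi^*$ and write $Q^*:=Q^{\pi^*}$.

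The softmax, or mellowmax, operator (Asadi and Littman (2017)) is
$$(m_\beta f)(s):=\frac1\beta\log\Big(\frac1{|\mathcal A|}\sum_a e^{\beta f(s,a)}\Big),$$
and $m_\infty$ is the maximum over actions. Keeping a single term of the sum gives
$$f-m_\beta f\le\beta^{-1}\log|\mathcal A|.\tag{1}$$

### 2.2 Norms and Concentrability Coefficients

Fix distributions $\rho$ and $\nu$ on $\mathcal S\times\mathcal A$, and let $\|f\|_{\rho,p}:=(\mathbb E_\rho|f|^p)^{1/p}$. The concentrability coefficient of policies $\tau_1,\dots,\tau_t$ is
$$c(\tau_1,\dots,\tau_t):=\Big\|\frac{\rho P^{\tau_1}\cdots P^{\tau_t}}{\nu}\Big\|_{\nu,2}.$$
It is infinite if the numerator has mass outside the support of $\nu$. A bound containing an infinite coefficient is read as vacuous.

## 3 CONSERVATIVE VI

### 3.1 The General Algorithm

Let $\alpha\in[0,1]$ and $\beta\in(0,\infty]$. Starting from $\Psi_0=0$, the algorithm computes
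$$\Psi_{k+1}=r+\gamma Pv_k+\alpha(\Psi_k-v_k)+\varepsilon_k.\tag{2}$$
The errors $\varepsilon_k$ are arbitrary. The functions $v_k$ on $\mathcal S$ and the policies $\rho_k$ satisfy
$$m_\beta\Psi_k\le v_k\le\rho_k\Psi_k.\tag{3}$$
This is the general algorithm (12) of Kozuno et al. (2019), who write $v_k$ as the average of $\Psi_k$ under a policy. As in their paper, $\rho_k$ is a policy, whereas $\rho$ is a distribution.

For finite $\beta$, CVI takes $v_k=m_\beta\Psi_k$ and $\rho_k=\pi_k$, where $\pi_k\propto\exp(\beta\Psi_k)$. Condition (3) then holds because $\beta(\pi_k\Psi_k-v_k)$ is the KL divergence from $\pi_k$ to the uniform policy.

Fix the number of iterations $K$. With $0^0:=1$, define
$$A_k:=\sum_{j=0}^{k-1}\alpha^j,\qquad E_k:=\sum_{j=0}^k\alpha^j\varepsilon_{k-j},$$
$$\Gamma_K:=\frac1{A_{K+1}}\sum_{k=0}^K\gamma^k\alpha^{K-k},\qquad B_K:=\frac{\gamma(1-\gamma^K)\omega^2}{\beta A_{K+1}}\log|\mathcal A|.$$

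### 3.2 Connection to a Random Horizon

Let $H$ be a random variable with $\Pr(H=k)=\alpha^{K-k}/A_{K+1}$ for $k=0,\dots,K$, and let $w_t:=\Pr(H\ge t)$. Then
$$\mathbb E\,\gamma^H=\Gamma_K,\qquad w_t=\frac{A_{K+1-t}}{A_{K+1}}\quad(0\le t\le K).$$
For VI, $H=K$. For dynamic policy programming ($\alpha=1$), $H$ is uniform.

A *plan* is a sequence of policies $\tau=(\tau_1,\tau_2,\dots)$. Put $M_t^\tau:=P^{\tau_1}\cdots P^{\tau_t}$, with $M_0^\tau:=I$, and
$$W^\tau:=\sum_{t\ge0}\gamma^tw_tM_t^\tau r,\qquad N^\tau:=\sum_{t=1}^K\gamma^tM_t^\tau\frac{E_{K-t}}{A_{K+1}}.$$
Thus $W^\tau$ is the expected return of $\tau$ up to an independent time $H$, and $N^\tau$ is the error collected along the way.

We use three plans:
$$*:=(\pi^*,\pi^*,\dots),\qquad\sigma:=(\rho_K,\rho_{K-1},\dots),\qquad\sigma':=(\rho_{K-1},\rho_{K-2},\dots),$$
where $\rho_j:=\rho_0$ for $j<0$.

## 4 THEORETICAL ANALYSIS

This section states the results. The proofs follow in the Appendix.

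### 4.1 Two Comparisons Give the Main Bound

We abbreviate
$$c_k^*:=c(\overbrace{\pi^*,\dots,\pi^*}^{k}),\qquad c_{l,j}:=c(\overbrace{\rho_K,\dots,\rho_K}^{l},\rho_K,\rho_{K-1},\dots,\rho_j).$$

**Theorem 1.** *Under (2) and (3), for every $p\in[1,\infty)$,*
$$\|Q^*-Q^{\rho_K}\|_{\rho,p}\le2\gamma V_{max}\Gamma_K+B_K+2\gamma\omega\,\mathcal E_{p,K},\tag{4}$$
$$\|Q^*-Q^{\rho_K}\|_\infty\le2\gamma V_{max}\Gamma_K+B_K+2\gamma\omega\,\mathcal E_{\infty,K},\tag{5}$$
*where*
$$\mathcal E_{p,K}:=\sum_{k=0}^{K-1}\gamma^kC_k\Big\|\frac{E_{K-k-1}}{A_{K+1}}\Big\|_{\nu,2p},\qquad\mathcal E_{\infty,K}:=\sum_{k=0}^{K-1}\gamma^k\Big\|\frac{E_{K-k-1}}{A_{K+1}}\Big\|_\infty,$$
$$C_k:=\frac1{2\omega}\Big((c_{k+1}^*)^{1/p}+\sum_{l\ge0}\gamma^l\big(c_{l,K-k}^{1/p}+\gamma c_{l,K-k-1}^{1/p}\big)\Big).$$

**Remark 1.** Bound (5) is exactly the original one. Bound (4) differs from the printed version in two ways. First, we omit a supremum over the policies, which can only strengthen it. Second, the printed $C_k$ has $c_{l,k+1}$ and $c_{l,k}$, where $k$ should be the index $K-k-1$ of the accompanying error. A correction is necessary: Appendix C gives a counterexample to the printed indexing.

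The proof rests on the following lemma.

**Lemma 2.** *Under (2) and (3), every plan $\tau$ satisfies*
$$W^\tau\le W^\sigma+\Delta^\tau,\qquad\text{where }\ \Delta^\tau:=(1-\gamma)B_K+N^\sigma-N^\tau.$$

The choice $\tau=*$ shows that $W^\sigma$ is not much smaller than $Q^*$. The choice $\tau=\sigma'$ shows that little is lost by restarting $\sigma$ after one step. Restarting at every step amounts to following $\rho_K$ forever.

This also explains the form of the bound. The softmax bias and the errors are paid for at each restart, so they are multiplied by $\omega$. The term $2\gamma V_{max}\Gamma_K$ accounts for the rewards after time $H$ and is paid only once.

### 4.2 One Comparison Gives the Bound with KL Divergence

When the policies change slowly, $\sigma$ is already close to its first policy, and the second comparison is not needed. In this subsection we consider CVI with $\beta<\infty$ and assume $\|\varepsilon_k\|_\infty\le\varepsilon$ for all $k\ge0$.

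**Proposition 3.** *For every $k\ge1$ and every state $s$,*
$$D_{KL}\big(\pi_k(\cdot|s)\,\|\,\pi_{k-1}(\cdot|s)\big)\le\delta_k:=4\beta\Big(\frac{1-\gamma^k}{1-\gamma}\varepsilon+r_{max}\sum_{j=0}^{k-1}\alpha^j\gamma^{k-j-1}\Big).$$

**Theorem 4.** *Let $\mathcal E'_{p,K}$ be $\mathcal E_{p,K}$ with $C_k$ replaced by $D_k:=\frac12\big((c_{k+1}^*)^{1/p}+c_{0,K-k}^{1/p}\big)$. For every $p\in[1,\infty)$,*
$$\|Q^*-Q^{\pi_K}\|_{\rho,p}\le2\gamma V_{max}\Gamma_K+(1-\gamma)B_K+2\gamma\mathcal E'_{p,K}+\sqrt2\,\gamma^2\omega V_{max}\sum_{k=0}^{K-1}\gamma^k\delta_{K-k}^{1/2}.$$
*The same bound holds for $\|Q^*-Q^{\pi_K}\|_\infty$ with $\mathcal E_{\infty,K}$ in place of $\mathcal E'_{p,K}$.*

**Remark 2.** The index in $D_k$ is corrected in the same way, from $k$ to $K-k$. The printed assumption on the errors starts at $k=1$, but it must include $\varepsilon_0$. Otherwise $r_{max}=\varepsilon=0$ gives $\delta_1=0$, although $\pi_1$ may differ from $\pi_0$.

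## 5 Related research

The closest work is Kozuno et al. (2019). Azar et al. (2012) had treated $\alpha=1$, and Kozuno et al. (2017) general $\alpha$, in the $l_\infty$-norm and with an extra factor $\omega$ in the convergence term. The bound of Gan et al. (2022), specialized to advantage learning, has that factor too. Unrolling the update to expose $E_k$, as in (6) below, comes from this line of work.

Vieillard et al. (2020) recast CVI as dual averaging and bounded the loss in the entropy-regularized problem. For $\alpha=1$ and bounded value estimates, they obtained an error term linear in the horizon. Kozuno et al. (2022) gave point-wise bounds for $\beta=\infty$. Their Lemma 1, on the reversed sequence of policies, is the counterpart of our (12). The use of that sequence for VI is due to Scherrer and Lesner (2012).

These analyses track auxiliary value estimates. Our proof of Theorem 1 needs no estimate of any iterate, no recursive inequality over the iterations, and no convex duality. This comparison concerns proof strategy; we have not made a line-by-line comparison with the supplementary proofs of those papers.

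Several ingredients are classical. The telescoping in Lemma 2 is that of potential-based shaping (Ng et al. (1999)). The use of nonnegative rewards in (9) follows the analysis of rolling-horizon policies by Hernández-Lerma and Lasserre (1990), where the horizon is deterministic. The change of measure (11) follows Munos (2007) and Farahmand et al. (2010), and (13) is the performance difference identity (Kakade and Langford (2002)). To our knowledge, what is new is the reading of CVI as planning for a random horizon, which makes the rolling-horizon argument applicable.

## 6 Conclusion

The policies of CVI nearly solve a planning problem with a random horizon. The parameter $\alpha$ sets the law of the horizon, $\beta$ limits the accuracy of the solution, and the averaged errors perturb the rewards. Both performance bounds of Kozuno et al. (2019) follow from this fact with their original constants.

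## Appendix A: Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Let $G_k:=\Psi_k-v_k$ and $u_k:=\sum_{j=0}^k\alpha^{k-j}v_j$. By (3), $v_0=0$, so $u_0=G_0=0$. Update (2) reads $G_{k+1}=\alpha G_k+r+\varepsilon_k+\gamma Pv_k-v_{k+1}$. Hence, for $k\ge1$,
$$G_k=A_kr+E_{k-1}+\gamma Pu_{k-1}-u_k.\tag{6}$$
Sum (6) along a plan $\tau$. Since $M_t^\tau u=M_{t-1}^\tau Pu$ for any function $u$ on $\mathcal S$, the terms containing $u$ telescope:
$$\sum_{t=1}^K\gamma^tM_t^\tau G_{K+1-t}=A_{K+1}(W^\tau-r+N^\tau)-\gamma Pu_K.\tag{7}$$
By (1) and (3), $G_k\le\beta^{-1}\log|\mathcal A|$, so the left side is at most $A_{K+1}(1-\gamma)B_K$ for every $\tau$. By (3), $\rho_kG_k\ge0$, so the left side is nonnegative for $\tau=\sigma$, whose $t$-th policy is $\rho_{K+1-t}$. Subtracting (7) for $\sigma$ from (7) for $\tau$ proves the lemma. ∎

**Proof of Theorem 1.** We use the algorithm only through Lemma 2. With the policies and errors held fixed, adding a constant to $r$ changes neither $W^\tau-W^\sigma$ nor $Q^*-Q^{\rho_K}$. We may therefore assume $0\le r\le2r_{max}$.

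*Comparison with $*$.* The rewards after time $H$ contribute at most $2r_{max}\mathbb E\sum_{t>H}\gamma^t=2\gamma V_{max}\Gamma_K$. Hence
$$Q^*\le2\gamma V_{max}\Gamma_K+W^*\le2\gamma V_{max}\Gamma_K+W^\sigma+\Delta^*.\tag{8}$$

*Comparison with $\sigma'$.* Let $L:=\gamma P^{\rho_K}$, so that $LM_{t-1}^{\sigma'}=\gamma M_t^\sigma$. Since $w_0=1$, $w_t\le w_{t-1}$ and $r\ge0$,
$$W^\sigma\le r+LW^{\sigma'}\le r+LW^\sigma+L\Delta^{\sigma'}.\tag{9}$$
Move $LW^\sigma$ to the left and apply the nonnegative matrix $(I-L)^{-1}=\sum_{l\ge0}L^l$. This gives $W^\sigma\le Q^{\rho_K}+\sum_{l\ge1}L^l\Delta^{\sigma'}$. Substituting into (8) and writing out $\Delta^*$ and $\Delta^{\sigma'}$, we obtain
$$0\le Q^*-Q^{\rho_K}\le2\gamma V_{max}\Gamma_K+B_K-N^*+\sum_{l\ge0}L^l\big(N^\sigma-LN^{\sigma'}\big).\tag{10}$$

*Norms.* Every plan satisfies $\|N^\tau\|_\infty\le\gamma\mathcal E_{\infty,K}$, and $1+(1+\gamma)\omega=2\omega$. This proves (5).

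For $M=P^{\tau_1}\cdots P^{\tau_t}$, the Jensen and Cauchy–Schwarz inequalities give
$$\|Mf\|_{\rho,p}\le\big(\rho M|f|^p\big)^{1/p}\le c(\tau_1,\dots,\tau_t)^{1/p}\|f\|_{\nu,2p}.\tag{11}$$
In (10), the matrix acting on $E_{K-k-1}/A_{K+1}$ is
$$\gamma^{k+1}\Big(-M_{k+1}^*+\sum_{l\ge0}\gamma^l(P^{\rho_K})^l\big(M_{k+1}^\sigma-\gamma M_{k+2}^\sigma\big)\Big).$$
The three kinds of products have concentrability coefficients $c_{k+1}^*$, $c_{l,K-k}$ and $c_{l,K-k-1}$. The triangle inequality and (11) now give (4). ∎

## Appendix B: Proofs of Proposition 3 and Theorem 4

**Proof of Proposition 3.** Put $E_{-1}=u_{-1}=0$. By (6), for $k\ge0$,
$$F_k:=G_k+u_k=A_kr+E_{k-1}+\gamma Pu_{k-1}.$$
Let $x_0:=0$ and $x_k:=\|F_k-F_{k-1}\|_\infty$ for $k\ge1$. For CVI we have $m_\beta G_k=0$, so $u_k=m_\beta F_k$. The operator $m_\beta$ is monotone and commutes with adding constants, so $\|u_k-u_{k-1}\|_\infty\le x_k$.

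The difference $E_{k-1}-E_{k-2}=\varepsilon_{k-1}-(1-\alpha)E_{k-2}$ has norm at most $2\varepsilon$. Therefore
$$x_k\le\alpha^{k-1}r_{max}+2\varepsilon+\gamma x_{k-1},$$
and iterating gives $2\beta x_k\le\delta_k$. Finally, $\pi_k=e^{\beta G_k}/|\mathcal A|$, so
$$\log(\pi_k/\pi_{k-1})=\beta(G_k-G_{k-1})\le2\beta x_k\le\delta_k.$$
Averaging under $\pi_k$ proves the claim. ∎

**Proof of Theorem 4.** Let $Q^\sigma:=\sum_{t\ge0}\gamma^tM_t^\sigma r$. For the shifted reward, $W^\sigma\le Q^\sigma$, so (8) gives
$$Q^*-Q^\sigma\le2\gamma V_{max}\Gamma_K+(1-\gamma)B_K+N^\sigma-N^*.\tag{12}$$
Neither side depends on the shift, so we return to the original reward, for which $\|Q^{\pi_K}\|_\infty\le V_{max}$. Substituting $r=Q^{\pi_K}-\gamma P^{\pi_K}Q^{\pi_K}$ into the definition of $Q^\sigma$ gives
$$Q^\sigma-Q^{\pi_K}=\sum_{t\ge1}\gamma^tM_{t-1}^\sigma P(\sigma_t-\pi_K)Q^{\pi_K}.\tag{13}$$
By Proposition 3 and Pinsker's inequality $\|\mu-\mu'\|_1\le\sqrt{2D_{KL}(\mu\|\mu')}$,
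$$\|\sigma_t(\cdot|s)-\pi_K(\cdot|s)\|_1\le\sum_{k=0}^{\min\{t-2,\,K-1\}}\sqrt{2\delta_{K-k}}.$$
Since $\sum_{t\ge k+2}\gamma^t=\gamma^{k+2}\omega$, the right side of (13) is at most $\sqrt2\,\gamma^2\omega V_{max}\sum_{k=0}^{K-1}\gamma^k\delta_{K-k}^{1/2}$.

Add this to (12) and take norms, using $Q^*-Q^{\pi_K}\ge0$. We have $\|N^\sigma-N^*\|_\infty\le2\gamma\mathcal E_{\infty,K}$, and (11) gives $\|N^\sigma-N^*\|_{\rho,p}\le2\gamma\mathcal E'_{p,K}$. ∎

## Appendix C: The Printed Indices

Take three states with transitions $x\to y\to z\to z$ under both actions $0$ and $1$. The only nonzero reward is $r(y,1)=-1$. Run CVI with $\alpha=0$, $\beta=2$ and $K=2$. Let $\varepsilon_0=0$, and let $\varepsilon_1$ equal $2$ at $(y,1)$ and $0$ elsewhere.

Then $\Psi_2(y,\cdot)=(0,1)$, so $\pi_2(1|y)>1/2$. If $\rho$ is the point mass at $(x,0)$, it follows that $\|Q^*-Q^{\pi_2}\|_{\rho,p}>\gamma/2$.

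Let $\nu$ give mass $\eta\in(0,1/6]$ to $(y,1)$ and equal mass to the other five pairs. All coefficients are finite and $E_0=0$, so only $k=0$ contributes to the error terms. As printed, $C_0$ and $D_0$ involve only $c_1^*$ and sequences of at least two policies. The corresponding distributions put no mass on $(y,1)$. These coefficients are thus at most $\sqrt6$, even after a supremum over the algorithm's policies.

Since $\|E_1\|_{\nu,2p}=2\eta^{1/(2p)}$, the printed error terms vanish as $\eta\to0$. In both theorems, the remaining terms sum to $\frac12\gamma\log2+O(\gamma^2)$, which is less than $\gamma/2$ for small $\gamma>0$. Hence both $l_p$-norm bounds fail with the printed indices. The $l_\infty$-norm bounds do not involve these indices.
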